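\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\T}{\mathrm{T}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cQ}{\mathcal{Q}}
\allowdisplaybreaks

\title{\Large\bf Correlated disturbance penalties make unconstrained iterative distributed moving horizon estimation convergent and stable for every detectable linear system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers partition-based distributed moving horizon estimation in which the local estimators minimize a common quadratic objective in parallel and without damping. The weights must make the iterations converge and the estimation error stable, and these requirements compete. For unconstrained linear systems with any partition, we prove that both can be met if and only if the system is detectable, provided that the horizon is long enough and each subsystem may penalize its arrival error and disturbance sequence jointly. The convergence ratio can be made arbitrarily small, and almost any measurement weight can be kept unchanged. When the local noise penalties may also couple different times, we determine the closure of the set of attainable estimator gains for every number of iterations and every horizon above an explicit bound. For observable systems with independent local Gaussian noises, the estimates at both ends of the window then approach centralized Kalman accuracy. With the usual stagewise weights, detectable systems with at most two modes on or outside the unit circle can always be tuned, but some with three cannot. Without disturbance variables, or with hard bounds on them, some observable systems admit no suitable local weights at all.
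\end{abstract}

\noindent{\bf Keywords:} Distributed state estimation, moving horizon estimation (MHE), block Jacobi iteration, detectability, inverse optimality

\section{Introduction}
Large process systems consist of units that exchange material and energy, and it is natural to monitor them with one estimator per unit. Distributed estimators are of two kinds. In consensus-based schemes every agent reconstructs the whole state; the design trade-offs of such schemes are discussed in \cite{zhao}. In partition-based schemes each agent reconstructs only the state of its own subsystem. Moving horizon estimation \cite{rao} suits the second kind because its objective is a sum of local terms.

Non-iterative distributed MHE (DMHE) was developed in \cite{farina}, and recursive arrival costs were studied in \cite{arrival}. Iterative designs aim to recover the centralized estimate by repeating the local optimizations within a sampling period. Disturbance variables were included in the unconstrained design of \cite{ssm}. Convergence and stability conditions for a constrained design without them were given in \cite{sm}. Li, Bo, Qin and Yin \cite{li} penalized both disturbances and noise, and derived one condition for convergence of the iterations and another for stability of the error.

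These two conditions pull in opposite directions. A weak arrival penalty lets the estimators correct an unstable error. It also lets several estimators correct the same residual at once, so that the iteration overshoots. Remark~2 of \cite{li} points out this tension and leaves the balance to tuning. One can avoid the issue by changing the algorithm: a sufficiently damped iteration always converges \cite{bt}, and \cite{schneider} gives a different scheme for arbitrary subsystem configurations. Other distributed solvers for estimation problems appear in \cite{decarli,pooley}. To our knowledge, it was not known for which systems the undamped scheme can be tuned, how much accuracy convergence costs, or whether the disturbance penalty affects the answer.

We address these questions without changing the iteration or the arrival update of \cite{li}, and with an objective that remains a sum of local quadratic terms.
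\begin{enumerate}
\item If the arrival error and the disturbances of each subsystem are penalized jointly, the unconstrained scheme can be made convergent and stable exactly when the system is detectable. This holds for almost every fixed measurement weight, every prescribed convergence ratio in $(0,1)$ and all sufficiently long horizons (Theorem~\ref{th:one}).
\item If the local noise penalties may also couple different times, and the horizon exceeds an explicit bound, every gain with the sparsity forced by the iteration can be approximated (Theorem~\ref{th:two}). For observable systems with independent local Gaussian noises, convergence therefore costs arbitrarily little accuracy at the two ends of the window (Corollary~\ref{co:kalman}).
\item With the weights of \cite{li}, the best spectral radius of the iteration that is compatible with stability is $\mu-1$ in the worst case over detectable systems with $\mu$ modes on or outside the unit circle (Theorem~\ref{th:classical}).
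\item If the disturbance variables are removed or bounded, there are observable systems for which even time-correlated local weights fail (Theorem~\ref{th:none}).
\end{enumerate}

The idea is to tie each state correction to a disturbance pattern, so that different estimators produce distinguishable output signals. It is borrowed in spirit from code-division multiplexing \cite{verdu} and from signalling through the plant \cite{wits}. The gain assignment problem is a partitioned version of Kalman's inverse optimality question \cite{kalman}. The results concern what tuning can achieve in principle; their practical limitations are listed in Remark~\ref{rm:limits}.

\section{Preliminaries}
\subsection{Notation}
The spectral radius of $X$ is $\rho(X)$, and $X$ is Schur if $\rho(X)<1$. The pseudoinverse is $X^+$. Norms are Euclidean or spectral, and $\|x\|_X^2=x^\T Xx$. The $c$th unit vector is $\mathbf e_c$, and $\mathbf 1$ is the vector of ones.

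\subsection{System description}
We consider $n$ interconnected subsystems with composite model
\begin{equation}\label{eq:model}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation}
where $x_k=\col(x_k^1,\dots,x_k^n)\in\mathbb R^{n_x}$, the input $u_k$ is known, and $C=\diag(C_{11},\dots,C_{nn})$. The matrix $E_i$ embeds $x^i$ in $\mathbb R^{n_x}$, and $C_j$ is the $j$th block row of $C$. We call the output $y^j$ sensor $j$. A subsystem may have no sensor.

\begin{definition}
Sensor $j$ \emph{sees} subsystem $i$ if $C_jA^tE_i\ne0$ for some $t\ge0$, equivalently for some $t<n_x$. Two subsystems are \emph{linked} if some sensor sees both. The connected components of this relation are the \emph{clusters}. The number $d(i,j)$ is the least number of subsystems in a path of linked subsystems that starts at $i$ and ends at a subsystem seen by $j$. It is infinite if there is no such path, and at most $n$ otherwise.
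\end{definition}

An $n_x\times n_x$ matrix is \emph{cluster-diagonal} if its entries between different clusters vanish. Let
\[
W=\sum_{t=0}^{n_x-1}(CA^t)^\T CA^t,\qquad \mathcal N=\ker W,\qquad V=W^+W .
\]
Thus $\mathcal N$ is the unobservable subspace and $V$ is the orthogonal projector onto $\mathcal N^\perp$.

\begin{lemma}\label{le:cluster}
For every polynomial $f$, the matrices $W^+$ and $Vf(A)$ are cluster-diagonal, and $Vf(A)=Vf(A)V$.
\end{lemma}
\begin{proof}
A sensor sees subsystems of at most one cluster, so every matrix $(C_jA^t)^\T C_jA^{t+s}$ is cluster-diagonal. Hence so are $W$, $W^+$ and $W^+Wf(A)$. The identity holds because $\mathcal N$ is $A$-invariant.
\end{proof}

\subsection{Iterative distributed moving horizon estimation}
Fix a horizon $N\ge1$ and number the stages of the window $0,\dots,N$. At time $k$ the prior is $\bar x_{k-N}=A\hat x_{k-N-1|k-1}+Bu_{k-N-1}$. The decision vector of estimator $i$ is
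\[
\delta^i=\col(\delta^i_0,\dots,\delta^i_N)=\col\big(\hat x^i_{k-N|k}-\bar x^i_{k-N},\ \hat w^i_{k-N},\dots,\hat w^i_{k-1}\big).
\]
Let $r$ be the window of measurements minus its disturbance-free prediction from $\bar x_{k-N}$, and let $r^j$ be the part that belongs to sensor $j$. The vector $\delta^i$ changes the predicted output at stage $t$ by $\sum_{s\le t}CA^{t-s}E_i\delta_s^i$. We denote this map by $\Pi_i$ and its rows for sensor $j$ by $\Pi_{ji}$, and put $\Pi=[\Pi_1,\dots,\Pi_n]$. The columns of $\Pi$ for stage $0$ form $O=\col(C,CA,\dots,CA^N)$, and the other columns form $\Gamma$.

The objective is
\begin{equation}\label{eq:cost}
\Phi=\sum_i\|\delta^i\|^2_{\cQ_i^{-1}}+\sum_j\Big\|r^j-\sum_i\Pi_{ji}\delta^i\Big\|^2_{S_j},\qquad \cQ_i\succ0,\quad S_j\succ0 .
\end{equation}
The weights of \cite{li}, which we call \emph{classical}, are
\[
\cQ_i=\diag(P_i,Q_i,\dots,Q_i),\qquad S_j=\diag(R_j^{-1},\dots,R_j^{-1}).
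\]
General weights may couple different stages. They never couple different subsystems.

In each iteration, all estimators simultaneously minimize $\Phi$ over their own vectors, with the others held at the previous iterate. Let $\cQ$ and $S$ collect the local weights. Let $M=\cQ^{-1}+\Pi^\T S\Pi$, and let $M_d$ be its block diagonal part with respect to the subsystems. The iteration is
\begin{equation}\label{eq:jacobi}
\delta^{[p]}=J\delta^{[p-1]}+M_d^{-1}\Pi^\T Sr,\qquad J=I-M_d^{-1}M,\qquad \delta^{[0]}=0 .
\end{equation}
With classical weights this is DMHE-1 of \cite{li}. The matrix $J$ is self-adjoint for $\|\cdot\|_{M_d}$, so
\begin{equation}\label{eq:rayleigh}
\rho(J)\ge \frac{z^\T Mz}{z^\T M_dz}-1\qquad\text{for all }z\ne0 .
\end{equation}
We write $\delta^{[\infty]}=M^{-1}\Pi^\T Sr$ for the centralized minimizer. The iterates converge to it if $\rho(J)<1$.

For $1\le p\le\infty$, the vector $\delta^{[p]}$ corrects the predicted state at stage $0$ by $K_pr$ and at stage $N$ by $K_p'r$. This defines the gains $K_p$ and $K_p'$. The error $e_t=\hat x_{t|t+N}-x_t$ obeys
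\begin{equation}\label{eq:error}
e_t=(I-K_pO)(Ae_{t-1}-w_{t-1})+K_p\big(\Gamma\col(w_t,\dots,w_{t+N-1})+\col(v_t,\dots,v_{t+N})\big).
\end{equation}

\begin{definition}
The weights are \emph{convergent} if $\rho(J)<1$. They are \emph{stable at $p$} if $(I-K_pO)A$ is Schur.
\end{definition}

Stability at $p$ gives exponential decay of the noise-free error and a bounded error under bounded disturbances and noise. For classical weights, convergence and stability at $\infty$ are the conditions in Theorems~2 and~3 of \cite{li}.

It is convenient to design semidefinite weights first and to perturb them afterwards.

\begin{lemma}\label{le:psd}
The matrices $J$, $M^{-1}$, $K_p$ and $K_p'$ extend continuously to $\cQ_i\succeq0$, $S_j\succeq0$. Where $\rho(J)<1$, the continuity is uniform in $p$. If $\cQ_i=\Theta_i\Theta_i^\T$ and $\Theta=\diag(\Theta_i)$, then $\delta^{[p]}=\Theta\xi^{[p]}$, where $\xi^{[p]}$ are the block Jacobi iterates, or for $p=\infty$ the minimizer, of
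\begin{equation}\label{eq:reduced}
\|\xi\|^2+\|r-\Pi\Theta\xi\|_S^2 .
\end{equation}
The two iteration matrices have the same spectral radius, and $\rho(J)\le\|S^{1/2}\Pi\Theta\|^2$.
\end{lemma}
\begin{proof}
The $i$th block row of $M_d^{-1}\Pi^\T S$ is $L_i=(I+\cQ_i\Pi_i^\T S\Pi_i)^{-1}\cQ_i\Pi_i^\T S$. Also $J_{ii}=0$, $J_{il}=-L_i\Pi_l$ for $l\ne i$, and $M^{-1}=(I+\cQ\Pi^\T S\Pi)^{-1}\cQ$. These inverses exist for semidefinite weights, which proves continuity. Near a Schur matrix $J$, the powers decay at a common geometric rate. This gives uniformity in $p$.

Let $H=\Theta^\T\Pi^\T S\Pi\Theta$. Then $M^{-1}=\Theta(I+H)^{-1}\Theta^\T$ and $L_i=\Theta_i\tilde L_i$, where $\tilde L_i$ is the local gain for \eqref{eq:reduced}. The two iteration matrices are $\Theta Y$ and $Y\Theta$, with $Y_{ii}=0$ and $Y_{il}=-\tilde L_i\Pi_l$. They have the same nonzero eigenvalues, and the relation between the iterates follows by induction. Finally, $Y\Theta=(I+H_d)^{-1}(H_d-H)$. Both $H$ and $H_d$ lie between $0$ and $\|H\|I$, so $\|Y\Theta\|\le\|H\|$.
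\end{proof}

Each entry of $\xi$ will be called a \emph{variable} owned by a subsystem $i$. The corresponding column $\theta$ of $\Theta_i$ is its \emph{input}, and $\Pi_i\theta$ is its \emph{response}.

\section{Two weight designs}
\subsection{Design with a fixed measurement weight}
The first design keeps the classical noise penalty and changes only the matrices $\cQ_i$. Let $G_i(\zeta)=C(I-\zeta A)^{-1}E_i$. We require that $R=\diag(R_j)\succ0$ satisfy
\begin{equation}\label{eq:generic}
G_i(1/\zeta)^\T R^{-1}G_l(\zeta)\not\equiv0\qquad\text{for all linked subsystems }i\ne l .
\end{equation}
This excludes only finitely many proper linear subspaces of block diagonal symmetric matrices $R^{-1}$. Indeed, suppose that sensor $j$ sees $i$ and $l$. For a suitable real $\zeta$, the $j$th block rows of $G_i(1/\zeta)$ and $G_l(\zeta)$ have nonzero columns $g$ and $h$. The symmetric matrix with $j$th block $gh^\T+hg^\T$ and all other blocks zero then gives a nonzero entry in \eqref{eq:generic}.

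\begin{theorem}\label{th:one}
Let $(A,C)$ be detectable, let $R$ satisfy \eqref{eq:generic}, and let $S$ be the classical weight built from $R$. For every $\varepsilon\in(0,1)$ and all sufficiently large $N$, there are $\cQ_i\succ0$ such that $\rho(J)<\varepsilon$ and the weights are stable at $\infty$ and at all sufficiently large $p$. If $(A,C)$ is not detectable, no weights are stable at any $p$ for any horizon.
\end{theorem}
\begin{proof}
If $z\in\mathcal N$, then $(I-K_pO)Az=Az$. This proves the last statement.

For the first statement, replace $C$ by $R^{-1/2}C$, so that $S=I$. This does not change the clusters. Let $\mathcal X_+$ and $\mathcal X_-$ be the spectral subspaces of $A$ for $|\lambda|\ge1$ and $|\lambda|<1$. Detectability means that $\mathcal N\subset\mathcal X_-$.

\emph{Step 1: signals.} Identify an input $\theta$ with the polynomial $\sum_t\theta_t\zeta^t$. Its response is $G_i(\zeta)\theta(\zeta)$, truncated after degree $N$. Define
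\[
\alpha(\zeta)=\det(I-\zeta A),\qquad \beta(\zeta)=\prod_{|\lambda|\ge1}(1-\zeta/\lambda),
\]
where the product runs over eigenvalues of $A$ with multiplicity. Both polynomials are real and equal $1$ at $\zeta=0$.

Call an input $\zeta^s\alpha(\zeta)\beta(\zeta)z$ with a constant vector $z$ and $s+2n_x\le N$ \emph{quiet}, and use the same word for its response. That response is supported on stages $s,\dots,s+2n_x$ and has the form $\beta(\zeta)q(\zeta)$ with a polynomial $q$. For $e\in\mathcal X_+$, its inner product with $Oe$ is
\begin{equation}\label{eq:quiet}
\sum_tq_t^\T CA^t\beta(A)e=0 .
\end{equation}

Let $i$ and $l$ be linked. The inner products of their quiet responses are given by the coefficients of the Laurent polynomial
\[
(\alpha\beta)(1/\zeta)\,(\alpha\beta)(\zeta)\,G_i(1/\zeta)^\T G_l(\zeta),
\]
which is nonzero by \eqref{eq:generic}. Hence any block of $4n_x+1$ consecutive stages supports a quiet response $a$ of $i$ and a quiet response $b$ of $l$ with $a^\T b=1$. We call $(a,b)$ a \emph{channel}.

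Put $N'=N-n_x+1$. For each state coordinate $c$, let $\omega_c$ be the response to a unit input in that coordinate at stage $N'$. It is supported on the last $n_x$ stages, and
\[
\omega_c^\T Oe=g_c(e),\qquad g(e):=WA^{N'}e .
\]

\emph{Step 2: relay variables.} For each subsystem $i$ and each coordinate $c$ in its cluster, choose a path $l_0,\dots,l_h=i$ of linked subsystems that starts at the owner of $c$. Set $b_0=\omega_c$. For $s=1,\dots,h$, choose a channel $(a_s,b_s)$ between $l_{s-1}$ and $l_s$, and give $l_{s-1}$ a variable with response $\sqrt\tau\,\psi_s$, where $\psi_s=b_{s-1}+a_s$ and $\tau>0$. The vector $b_{ic}:=b_h$ is a response of subsystem $i$.

Place the channels of all paths in disjoint blocks after stage $2n_x$. For large $N$ they end before stage $N'$. All inner products among channel signals and the $\omega_c$ are then independent of $N$.

Let $X=\tau\sum\psi\psi^\T$, summed over all relay variables. For $e\in\mathcal X_+$ and small $\tau$, expand $b_{ic}^\T(I+X)^{-1}Oe$ in powers of $\tau$. The term of order $m\ge1$ is a sum of products
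\[
(-\tau)^m\,(b_{ic}^\T\psi^{(1)})(\psi^{(1)\T}\psi^{(2)})\cdots(\psi^{(m)\T}Oe).
\]
By \eqref{eq:quiet}, the last factor vanishes unless $\psi^{(m)}$ is the first relay of a path, in which case it is an entry of $g(e)$. Different paths overlap only in their first relays, and responses of different clusters are orthogonal. For $h\ge1$, the shortest nonzero product therefore runs through $\psi_h,\dots,\psi_1$ and equals $(-\tau)^hg_c(e)$. For $h=0$, the term of order zero is $g_c(e)$.

Thus, for fixed $i$, the numbers $(-\tau)^{-h}b_{ic}^\T(I+X)^{-1}Oe$ are obtained from the entries of $g(e)$ in the cluster of $i$ by a matrix $I+O(\tau)$ that is independent of $N$. Fix $\tau$ so small that these matrices are invertible and $\|X\|<\varepsilon/2$. Linear combinations of the $b_{ic}$ then give responses $\tilde b_{ic}$ of subsystem $i$, with norms independent of $N$, such that
\begin{equation}\label{eq:receive}
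\tilde b_{ic}^\T(I+X)^{-1}Oe=g_c(e),\qquad e\in\mathcal X_+ .
\end{equation}

\emph{Step 3: correction variables.} Let $Z$ be cluster-diagonal with $\|Z\|\le1$. For a coordinate $c$ owned by $i$, take the quiet input $\alpha\beta$ in coordinate $c$, and add $Z_{cc'}$ times the input of $\tilde b_{ic'}$ for every $c'$ in the cluster. Let $\Psi(Z)$ have the resulting responses as columns. Give each owner a variable with $\sqrt\sigma$ times this input, where $\sigma>0$. There is $c_0$, independent of $N$, $\sigma$ and $Z$, with $\|\Psi(Z)\|\le c_0$.

Only these variables have inputs that are nonzero at stage $0$. In terms of the stage-$0$ correction $\chi$, minimizing \eqref{eq:reduced} over the relay variables leaves
\[
\sigma^{-1}\|\chi\|^2+\|r-\Psi(Z)\chi\|^2_{(I+X)^{-1}} .
\]
The matrix $H(Z)=\Psi(Z)^\T(I+X)^{-1}\Psi(Z)$ is cluster-diagonal, and
\[
K_\infty=\big(\sigma^{-1}I+H(Z)\big)^{-1}\Psi(Z)^\T(I+X)^{-1}.
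\]
Hence $\|K_\infty\|\le\sigma c_0$, and Lemma~\ref{le:psd} gives $\rho(J)\le\|X\|+\sigma c_0^2$. The responses to the inputs $\alpha\beta$ do not overlap any relay response. So \eqref{eq:quiet} and \eqref{eq:receive} yield
\begin{equation}\label{eq:KO}
K_\infty Oe=\big(\sigma^{-1}I+H(Z)\big)^{-1}ZWA^{N'}e,\qquad e\in\mathcal X_+ .
\end{equation}

\emph{Step 4: eigenvalues.} Take $\sigma c_0^2<\varepsilon/2$. Let $T_1$ and $T_0$ be the spectral projectors of $A$ for $|\lambda|>1$ and $|\lambda|=1$, and let $T=T_1+\vartheta T_0$ with $0<\vartheta<1$. There is a real polynomial $f$ such that $f(A)$ vanishes on $\mathcal X_-$ and equals $A^{-N'}T$ on $\mathcal X_+$. By Lemma~\ref{le:cluster}, the matrix $Y=Vf(A)W^+$ is cluster-diagonal. For every sufficiently large $N$, a sufficiently small $\vartheta$ gives $\|Y\|\le\sigma/2$.

The continuous map $Z\mapsto(\sigma^{-1}I+H(Z))Y$ now sends the unit ball of cluster-diagonal matrices into itself. Choose a fixed point $Z$ by Brouwer's theorem. Then \eqref{eq:KO} becomes
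\[
K_\infty Oe=Vf(A)VA^{N'}e=VTe,\qquad e\in\mathcal X_+ .
\]
It follows that $(I-K_\infty O)A$ leaves $\mathcal N$ and $\mathcal N+\mathcal X_+$ invariant. On $\mathcal N$ it equals $A$ and is Schur. On $(\mathcal N+\mathcal X_+)/\mathcal N$ it acts as $(I-T)A$, whose eigenvalues have modulus $0$ or $1-\vartheta$.

The remaining quotient is isomorphic to $\mathcal X_-/\mathcal N$. On $\mathcal X_-$ the map $O$ is bounded uniformly in $N$. The map induced on this quotient therefore differs from the Schur map induced by $A$ by at most a constant times $\sigma$, uniformly in $N$ and $Z$. It is Schur if $\sigma$ was chosen small enough before $N$.

We have found semidefinite weights with the required properties. By Lemma~\ref{le:psd}, they persist when a small multiple of $I$ is added to each $\cQ_i$. Since $K_p\to K_\infty$, the weights are also stable at all large $p$.
\end{proof}

\begin{rmk}
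Cross terms between the arrival error and the disturbances are natural in this scheme. The prior is computed from the previous window, so its error depends on most of the disturbances in the current one.
\end{rmk}

\subsection{Design with a prescribed estimator gain}
We now tune the matrices $S_j$ as well. For an integer $p\ge1$, let $\mathcal L_p$ be the space of gains whose block from $r^j$ to subsystem $i$ vanishes whenever $d(i,j)>p$.

\begin{theorem}\label{th:two}
For all weights, $K_p\in\mathcal L_p$. Conversely, let $N\ge(4n+3)n_x$, let $K,\tilde K\in\mathcal L_p$, and let $\varepsilon\in(0,1)$. There are $\cQ_i\succ0$ and $S_j\succ0$ with $\rho(J)<\varepsilon$ and
\[
\|K_q-K\|<\varepsilon,\qquad \|K_q'-A^NK-\tilde K\|<\varepsilon\qquad\text{for all }p\le q\le\infty .
\]
In particular, for such $N$, the closure of the set of gains $K_p$ of convergent weights is exactly $\mathcal L_p$.
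\end{theorem}
\begin{proof}
In \eqref{eq:jacobi}, estimator $i$ uses only sensors that see it and iterates of subsystems linked to it. Induction on $p$ gives the first statement.

For the converse, let $\mathcal K_{ij}=\col(K_{ij},\tilde K_{ij})$. A subsystem seen by no sensor has zero rows in $K$ and $\tilde K$, and we give it no variables.

\emph{Step 1: an auxiliary objective.} For each remaining subsystem $i$, take a shortest-path tree of its cluster rooted at $i$, and let $h_{il}$ be the depth of $l$. Attach each sensor $j$ that sees the cluster to a subsystem of least depth among those it sees. This depth is $d(i,j)-1$. Give each $l$ in the tree a vector $\xi_{il}$ with twice the dimension of $x^i$. There are at most $2nn_x$ scalar variables in total.

Let $\mathcal U_{il}$ be the list consisting of $0$, the vectors $\xi_{il'}$ of the children $l'$ of $l$, and the vectors $\mathcal K_{ij}r^j$ of the sensors attached to $l$. Its length $m_{il}$ is at most $2n$. For $\gamma>0$, define
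\begin{equation}\label{eq:aux}
\Phi_\gamma(\xi)=\sum_{i,l}\gamma^{-h_{il}}\sum_{u\in\mathcal U_{il}}\|\xi_{il}-m_{il}u\|^2 .
\end{equation}
Vectors with the same owner belong to different trees and do not interact. As $\gamma\to0$, the block Jacobi update for \eqref{eq:aux} tends to
\[
\xi_{il}\leftarrow\sum_{u\in\mathcal U_{il}}u .
\]
This limit has a nilpotent iteration matrix. After $q$ steps from zero, it gives $\xi_{ii}=\sum_{j:d(i,j)\le q}\mathcal K_{ij}r^j$. Fix $\gamma$ so small that the spectral radius is below $\varepsilon/2$ and, for all $q\ge p$, the gain from $r$ to the roots is within $\varepsilon/(2+2\|A^N\|)$ of $\mathcal K$.

Distribute the terms of \eqref{eq:aux} among the sensors. A term with $u=\mathcal K_{ij}r^j$ goes to sensor $j$. A term with $u=\xi_{il'}$ goes to a sensor that sees $l$ and $l'$. The term for the entry $0$ is divided equally among the sensors that see $l$. Up to terms independent of $\xi$,
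\begin{equation}\label{eq:split}
\Phi_\gamma=\sum_j\big(\xi_{(j)}^\T H_j\xi_{(j)}-2\xi_{(j)}^\T D_jr^j\big),\qquad H_j\succ0 .
\end{equation}
Here $\xi_{(j)}$ collects the variables of the subsystems seen by $j$. The rows of $D_j$ are combinations of the $2n_x$ rows of $\mathcal K_{\cdot j}$. Sensors that see nothing are omitted and may have any weight.

\emph{Step 2: disturbance patterns.} Let $\mathcal Z_l$ be the space of inputs $\theta$ of subsystem $l$ such that
\[
\theta_0=0,\qquad \sum_{t=0}^NA^{N-t}E_l\theta_t=0,\qquad \mathcal K_{\cdot j}\Pi_{jl}\theta=0\quad\text{for all }j .
\]
Its codimension is at most $(2n+2)n_x$. If $j$ sees $l$, then $\Pi_{jl}$ is block lower triangular Toeplitz with a nonzero block at a lag below $n_x$. Its rank is therefore at least $N-n_x+2$, and $\dim\Pi_{jl}\mathcal Z_l>2nn_x$.

Choose one pattern in $\mathcal Z_l$ for each scalar variable of each $l$, one at a time. At every sensor that sees $l$, require its response to lie outside the span of the responses already chosen. Each choice has to avoid only finitely many proper subspaces of $\mathcal Z_l$, so this is possible. Let $\Sigma_l$ have the patterns of $l$ as columns.

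Let $\Theta_l^0$ place the two halves of $\xi_{ll}$ at stages $0$ and $N$ and ignore the other variables of $l$. Put $\Theta_l=\Theta_l^0+\eta^{-1}\Sigma_l$ with $\eta>0$. If $\chi$ and $\tilde\chi$ collect the first and second halves of the roots, the state corrections at stages $0$ and $N$ are $\chi$ and $A^N\chi+\tilde\chi$ for every $\eta$.

\emph{Step 3: sensor weights.} The response at sensor $j$ is $\Psi_j\xi_{(j)}$, where $\Psi_j=\Psi_j^0+\eta^{-1}\Psi_j^1$. By Step~2, $\Psi_j^1$ has full column rank and $D_j\Psi_j^1=0$. For small $\eta$, the matrix $\Psi_j$ has full column rank, and $\Psi_j^+\to0$ as $\eta\to0$. As in quasi-Newton updates with several secant equations, define
\[
\tilde D_j=D_j+(H_j-D_j\Psi_j^0)\Psi_j^+,\qquad S_j=\tilde D_j^\T H_j^{-1}\tilde D_j+I-\Psi_j\Psi_j^+ .
\]
Then $\tilde D_j\Psi_j=H_j$. If $z^\T S_jz=0$, then $z=\Psi_jz'$ and $H_jz'=0$, so $S_j\succ0$. Moreover,
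\[
\Psi_j^\T S_j\Psi_j=H_j,\qquad \Psi_j^\T S_j=\tilde D_j\to D_j\quad(\eta\to0).
\]
Thus the noise penalty in \eqref{eq:cost} has the same Hessian as \eqref{eq:split} and an arbitrarily close linear term.

Finally, take $\cQ_l=\tau\Theta_l\Theta_l^\T$. By Lemma~\ref{le:psd}, this adds $\tau^{-1}\|\xi\|^2$ to the objective. Choose $\eta$ small, then $\tau$ large, and then add a small multiple of $I$ to every $\cQ_l$. The required strict inequalities persist, uniformly in $q\ge p$.
\end{proof}

\begin{rmk}\label{rm:limits}
Both designs use the global model and a horizon that depends on the system. The weights may be badly conditioned, and no robustness margin is claimed. The disturbance estimates serve as coordination signals and need not approximate the true disturbances. No accuracy is claimed for the interior stages of the window.
\end{rmk}

\section{Stability and accuracy analysis}
\subsection{Finite iterations and Kalman accuracy}
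Let $p_0\le n$ be the largest finite value of $d(i,j)$, or $1$ if there is none.

\begin{corollary}\label{co:kalman}
Let $N\ge(4n+3)n_x$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $(A,C)$ is detectable, there are weights with $\rho(J)<\varepsilon$ that are stable at every $p\ge p_0$.
\item[(b)] Let $(A,C)$ be observable, and let the $w^i$ and $v^j$ be independent zero-mean Gaussian white noises with positive definite covariances. The weights in (a) can be chosen so that, for every $p\ge p_0$, the stationary error covariances of $\hat x_{k-N|k}$ and $\hat x_{k|k}$ are within $\varepsilon$ of those of the centralized steady-state lag-$N$ Kalman smoother and Kalman filter, respectively.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) As in Lemma~\ref{le:cluster}, $O^\T O$ is cluster-diagonal, so $K=O^+$ lies in $\mathcal L_{p_0}$. The matrix $(I-KO)A=(I-V)A$ maps into $\mathcal N$ and equals $A$ there. It is therefore Schur. Apply Theorem~\ref{th:two}.

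(b) We show that the optimal estimates obey the DMHE recursion for suitable gains. By linearity we may take $u=0$. The steady-state filter is $m_t=F_0Am_{t-1}+L_0y_t$ with $F_0A$ Schur \cite{am}. Conditioning on the next $N$ outputs gives the smoother
\[
s_t=F_1m_t+L_1\col(y_{t+1},\dots,y_{t+N}),\qquad F_1=(I+\Sigma\Omega)^{-1}.
\]
Here $\Sigma$ is the filter error covariance, and $\Omega\succeq0$ is the information matrix of those outputs about $x_t$. Since $F_1$ is invertible, $m_{t-1}$ is a linear function of $s_{t-1}$ and $y_t,\dots,y_{t+N-1}$. With $Y_t=\col(y_t,\dots,y_{t+N})$, it follows that
\[
s_t=F_1F_0AF_1^{-1}s_{t-1}+KY_t,\qquad m_{t+N}=A's_{t-1}+K'Y_t
\]
for some matrices $K$, $K'$ and $A'$.

On a noise-free trajectory with $m_{t-1}=x_{t-1}$, all these estimates are exact and $Y_t=OAx_{t-1}$. Hence
\[
F_1F_0AF_1^{-1}=(I-KO)A,\qquad A'=(A^N-K'O)A .
\]
So the gains $K$ and $K'$ reproduce the smoother and the filter, and $(I-KO)A$ is Schur.

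By observability $V=I$, and Lemma~\ref{le:cluster} shows that $A$ is cluster-diagonal. The clusters and their sensors are then independent systems. Thus $K$ and $\tilde K=K'-A^NK$ lie in $\mathcal L_{p_0}$. By \eqref{eq:error}, both stationary error covariances depend continuously on the gains near $(K,K')$. Apply Theorem~\ref{th:two}.
\end{proof}

\subsection{Constraints on the arrival state}
\begin{corollary}\label{co:state}
Let $(A,C)$ be observable, $N\ge(4n+3)n_x$ and $\varepsilon\in(0,1)$. There are weights and a constant $c$ with the following property. Add to the local problems any constraints $\hat x^i_{k-N|k}\in\mathbb X^i$, where the $\mathbb X^i$ are closed, convex and contain the true states. Then the iteration converges with ratio below $\varepsilon$, and the converged estimates satisfy
\[
\|e_t\|\le\varepsilon\|e_{t-1}\|+c\,\big\|\col(w_{t-1},\dots,w_{t+N-1},v_t,\dots,v_{t+N})\big\| .
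\]
\end{corollary}
\begin{proof}
A constrained step is \eqref{eq:jacobi} followed by projection in $\|\cdot\|_{M_d}$. It is a contraction with ratio $\rho(J)$, and its fixed point is the constrained minimizer. The arrival state of this minimizer is the projection of the unconstrained one in $\|\cdot\|_{\bar M}$, where $\bar M^{-1}$ is the stage-$0$ block of $M^{-1}$.

Use the construction of Theorem~\ref{th:two} with $K=O^+$ and $\tilde K=0$. For $r=0$, the minimum of \eqref{eq:aux} at fixed $\chi$ lies between $\|\chi\|^2$ and $2n\|\chi\|^2$ for every $\gamma$. The lower bound comes from the entries $0$ at the roots, and the upper bound from setting all other variables to zero. After sufficiently small perturbations, $\bar M$ therefore has condition number at most $4n$. The constrained error is then at most $2\sqrt n$ times the norm of the right side of \eqref{eq:error}, and $I-K_\infty O$ can be made arbitrarily small.
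\end{proof}

\subsection{The limit of classical weights}
Call the weights \emph{separated} if each $\cQ_i$ has no cross terms between stage $0$ and later stages, and each $S_j$ is block diagonal over the stages. Classical weights are separated, and so are their time-discounted versions. Let $P$ and $\mathbf Q$ be the arrival and disturbance parts of a separated $\cQ$. Eliminating the disturbances gives, as in \cite{li},
\begin{equation}\label{eq:sep}
I-K_\infty O=(I+P\Omega_N)^{-1},\qquad \Omega_N=O^\T(S^{-1}+\Gamma\mathbf Q\Gamma^\T)^{-1}O\preceq O^\T SO .
\end{equation}

For $\mu\ge2$ and $\kappa>0$, consider the system with $2\mu$ scalar subsystems given by
\begin{equation}\label{eq:example}
A=\begin{bmatrix}\lambda I_\mu&0\\ \Xi&0\end{bmatrix},\qquad C=\begin{bmatrix}0&I_\mu\end{bmatrix},\qquad \Xi=\mathbf 1\mathbf 1^\T+\kappa I .
\end{equation}
We call the first $\mu$ subsystems sources. The system is observable because $\Xi$ is invertible.

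\begin{theorem}\label{th:classical}
Let $\mu\ge1$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $(A,C)$ be detectable, and let $(A,[E_i]_{i\in\mathcal I})$ be stabilizable for a set $\mathcal I$ of at most $\mu$ subsystems. Such a set exists if $A$ has at most $\mu$ eigenvalues of modulus at least one, counted with multiplicity. For every $R$ and all sufficiently large $N$, there are classical weights that are stable at $\infty$ and satisfy $\rho(J)<\max\{\mu-1,\varepsilon\}$.
\item[(b)] Let $\mu\ge2$ and $\lambda>1$. If $\kappa$ is sufficiently small, then for every horizon, all separated weights for \eqref{eq:example} that are stable at $\infty$ satisfy $\rho(J)>\mu-1-\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If the spectral projector onto $\mathcal X_+$ has rank at most $\mu$, then at most $\mu$ of its columns span its range. The owners of these coordinates form a suitable set $\mathcal I$.

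As in decentralized control through selected channels \cite{cm}, let only the subsystems in $\mathcal I$ act. Take $P=Q=\sum_{i\in\mathcal I}E_iE_i^\T$. Then $e^\T\Omega_Ne$ is the optimal cost of a finite-horizon linear-quadratic problem with input matrix $[E_i]_{i\in\mathcal I}$, unit input weight and state weight $C^\T R^{-1}C$. Under stabilizability and detectability, $\Omega_N$ converges to the stabilizing Riccati solution $\Omega$ \cite{am}. Its closed-loop matrix is $(I+Q\Omega)^{-1}A$. By \eqref{eq:sep}, the weights are stable at $\infty$ for large $N$.

The reduced problem \eqref{eq:reduced} has at most $\mu$ blocks. For $\mu=1$ its iteration matrix is zero. For $\mu\ge2$, its Hessian satisfies $0\prec I+H\prec\mu(I+H_d)$, so the eigenvalues of the iteration lie in $(1-\mu,1)$. Add a small multiple of $I$ to $P$ and $Q$ and use Lemma~\ref{le:psd}.

(b) Let $P_s$ be the source block of $P$, and let $o=\col(0,1,\lambda,\dots,\lambda^{N-1})$. Define
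\[
D=\diag(o^\T S_jo),\qquad \pi=\tr P_s^{-1},\qquad \nu=\tr D>0 .
\]
The block of $M$ for the stage-$0$ source corrections is $P_s^{-1}+\Xi D\Xi$. Apply \eqref{eq:rayleigh} to the vector that equals $\mathbf 1$ on this block and zero elsewhere:
\begin{equation}\label{eq:ratio}
1+\rho(J)\ge\frac{\pi+(\mu+\kappa)^2\nu}{\pi+(\mu+2\kappa+\kappa^2)\nu}.
\end{equation}

The measured states at stage $0$ affect only the output at stage $0$. The sources and the disturbances affect only later outputs. Hence $\Omega_N$ has no entries between sources and measured states, and its source block satisfies $\Omega_s\preceq\Xi D\Xi$. The noise-free source error evolves by $\lambda(I+P_s\Omega_s)^{-1}$.

Let $\gamma$ be the least eigenvalue of $P_s\Omega_s$, so that $\gamma P_s^{-1}\preceq\Xi D\Xi$. Evaluate this on $\mathbf e_i-\mathbf e_l$ and sum over $i<l$. Since $\Xi(\mathbf e_i-\mathbf e_l)=\kappa(\mathbf e_i-\mathbf e_l)$, we obtain
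\begin{equation}\label{eq:least}
\gamma\pi\le\kappa^2\nu .
\end{equation}
Stability requires $\gamma>\lambda-1$. Thus $\pi/\nu\le\kappa^2/(\lambda-1)$, and the right side of \eqref{eq:ratio} tends to $\mu$ as $\kappa\to0$, uniformly in the weights and the horizon.
\end{proof}

\begin{rmk}
The balance sought in \cite[Remark~2]{li} therefore exists for every detectable system with at most two modes on or outside the unit circle, whatever the number of subsystems. It can fail with three modes that are arbitrarily close to the circle. Theorem~\ref{th:classical} settles the worst case, but it is not a system-by-system test for classical weights.
\end{rmk}

\subsection{Absent or bounded disturbance variables}
Without disturbance variables, the decision vector is the stage-$0$ correction and $M=P^{-1}+O^\T SO$. We still allow arbitrary $S_j\succ0$.

\begin{theorem}\label{th:none}
Consider \eqref{eq:example} with $\mu\ge3$ and $\lambda>1$, and let $\varepsilon\in(0,1)$. If $\kappa$ is sufficiently small, the following hold for every horizon.
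\begin{enumerate}
\item[(a)] Without disturbance variables, $\rho((I-K_\infty O)A)\le1$ implies $\rho(J)>\mu-1-\varepsilon>1$.
\item[(b)] Let the disturbance estimates be restricted to nonempty compact convex sets $\mathbb W^i$, with the states unconstrained. No weights in \eqref{eq:cost} give both convergence from every initial iterate and a bounded noise-free error of the converged estimates from every initial guess.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Keep the notation of the previous proof. Inequality \eqref{eq:ratio} remains valid. In the noise-free case, let $a$ and $b$ be the new errors of the sources and the measured states, and let $a^-$ be the previous source error. With $o_0=\col(1,0,\dots,0)$ and the arrival weights $P_j'$ of the measured states, the objective is
\[
\|a-\lambda a^-\|^2_{P_s^{-1}}+\sum_j\Big(\frac{(b_j-(\Xi a^-)_j)^2}{P_j'}+\|b_jo_0+(\Xi a)_jo\|_{S_j}^2\Big).
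\]
After minimization over $b_j$, the part of the $j$th summand that depends on $a$ has the form
\[
f_j(\Xi a)_j^2+2g_j(\Xi a)_j(\Xi a^-)_j,\qquad 0\le f_j\le o^\T S_jo .
\]
With $F=\diag(f_j)$ and $G=\diag(g_j)$, the source error therefore satisfies
\[
(P_s^{-1}+\Xi F\Xi)\,a=(\lambda P_s^{-1}-\Xi G\Xi)\,a^- .
\]
Both matrices are symmetric and the first is positive definite. A spectral radius of at most one thus implies
\[
\pm(\lambda P_s^{-1}-\Xi G\Xi)\preceq P_s^{-1}+\Xi F\Xi .
\]
Evaluate the plus sign on $\mathbf e_i-\mathbf e_l$ and sum over $i<l$, and evaluate the minus sign on $\mathbf 1$. This gives
\[
(\lambda-1)\pi\le\kappa^2(\tr F+\tr G),\qquad (\mu+\kappa)^2(\tr G-\tr F)\le(\lambda+1)\pi .
\]
Since $\tr F\le\nu$,
\begin{equation}\label{eq:nodist}
(\lambda-1)\pi\le\kappa^2\big(2\nu+(\lambda+1)\pi\big).
\end{equation}
Again $\pi/\nu\to0$ uniformly as $\kappa\to0$, and \eqref{eq:ratio} proves (a).

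(b) Let $P_i^{-1}$ be the stage-$0$ block of $\cQ_i^{-1}$. The state corrections are unconstrained, so they satisfy their stationarity equations. The disturbance estimates enter these equations through bounded terms. Hence the iteration for the state corrections and the recursion for the converged error are those of (a), plus bounded terms.

By (a), one of the two linear recursions has an eigenvalue $z$ with $|z|>1$. The corresponding left eigenvector gives a scalar sequence with $|\phi_{s+1}|\ge|z||\phi_s|-c$, where $c$ does not depend on the initial value. This sequence diverges if $|\phi_0|>c/(|z|-1)$.
\end{proof}

\section{Case studies}
\subsection{A system with six states}
Take \eqref{eq:example} with $\mu=3$, $\lambda=2$ and $\kappa=1/4$. Each of \eqref{eq:least} and \eqref{eq:nodist} shows that stability forces $\pi\le2\nu/13$. By \eqref{eq:ratio},
\[
\rho(J)\ge\frac{2229}{773}-1>1.88 .
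\]
This applies to all separated weights, and to all designs without disturbance variables, that are stable at $\infty$.

Correlated weights for this system can be written down directly. Take $N=10$, and for $i,j\in\{1,2,3\}$ put
\[
t_{ij}=3(i-1)+j,\qquad \psi_{ij}=\frac{2^{t_{ij}}}{3(\Xi^{-1})_{ij}},\qquad \Xi^{-1}=4I-\tfrac{16}{13}\mathbf 1\mathbf 1^\T .
\]
Give source $i$ one variable $\xi_i$. Choose its input so that the state of that source is $1$ at stage $0$, is $\psi_{ij}/\Xi_{ji}$ at stage $t_{ij}$, and is zero at the other stages. Give the $j$th sensor the weight $\psi_{ij}^{-2}$ at stage $t_{ij}+1$, and set all other weights to zero. For a noise-free window with prior source error $\bar a$, the objective \eqref{eq:reduced} is
\[
\sum_i\Big(\xi_i^2+\sum_j\big(\xi_i+3(\Xi^{-1})_{ij}(\Xi\bar a)_j\big)^2\Big).
\]
It is separable, so one iteration reaches the minimizer $\xi=-\tfrac34\bar a$. The source error is halved at every sampling instant. By Lemma~\ref{le:psd}, nearby positive definite weights have $\rho(J)$ close to $0$ and an error decay rate close to $1/2$.

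Separated weights can also lose accuracy on a stable system. Set $\lambda=0$ in this example, and let the noises be as in Corollary~\ref{co:kalman}(b), with unit variance at the sources. Convergence and \eqref{eq:ratio} give $\pi>55\nu/16$, so $\gamma<1/55$ by \eqref{eq:least}. The matrix $(I+P_s\Omega_s)^{-1}$ then has an eigenvalue above $55/56$. By \eqref{eq:error}, the converged estimate $\hat x_{k-N|k}$ has a mean square error above $0.96$. The optimal error tends to zero with the remaining noise variances, because the sources at time $t$ can be estimated by $\Xi^{-1}y_{t+1}$. Convergent separated weights thus lose an unbounded factor, which the weights of Corollary~\ref{co:kalman} avoid.

\subsection{The reactor-separator process}
The linearized process in \cite{li} has $n=3$ and $n_x=9$. Every block $C_jAE_i$ of that model is nonzero, so $p_0=1$. Under the observability assumption of \cite{li} and the noise model of Corollary~\ref{co:kalman}(b), one iteration per sampling instant can therefore approach centralized Kalman accuracy at both ends of the window for every $N\ge135$. This horizon bound is only sufficient.

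\section{Conclusions}
For unconstrained linear systems and long enough horizons, detectability is the only obstacle to convergent and stable undamped DMHE, once each subsystem may penalize its arrival error and disturbances jointly. With time-correlated local noise penalties as well, the closure of the attainable gains is limited only by the sparsity that the iteration imposes. The conflict between convergence and stability remains for some systems with three unstable modes when the weights are classical, or when the disturbance variables are absent or bounded. Well-conditioned designs with short horizons remain to be found.

\end{document}
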